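# Sharp Bounds on the Accuracy of Gaussian Limits for Scheduled Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduled traffic, customer $j$ is due at time $j$ and turns up at time $j+\xi_j$, where the perturbations $\xi_j$ are independent and identically distributed. Araman and Glynn obtained a Brownian limit (Hurst parameter $H=1/2$) for super-heavy tailed perturbations, and a Gaussian limit with $H=0$ for Cauchy-like tails. We determine how accurate these limits can be, over all perturbation laws with infinite mean. Let $\Delta_n$ be the Wasserstein distance, in the uniform norm, between Brownian motion and the standardized counting process on $[0,n]$. For every such law and all large $M$, the sum $\sum_{n\le M}\min(\Delta_n,1)/n$ is within absolute constant factors of the logarithm of the mean-to-variance ratio of the count at time $M$. In particular, it diverges. The lower bound holds against all processes with independent increments. For slowly varying tails, we find the accumulated error of every Lipschitz functional to first order. A positive slowly varying sequence $\varepsilon_n\to0$ is the exact rate for some law if and only if $\sum\varepsilon_n/n=\infty$. At $H=0$, the best possible quadratic Wasserstein rate for the counts in two adjacent windows is $(2\log 2/\sqrt3)/\log n$. We construct a law that attains it, and show that Cauchy-like tails give an error of order at least $(\log n)^{-1/2}$.

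## 1. Introduction

When customers arrive by appointment, it is natural to model their arrival times as a regular schedule displaced by independent and identically distributed (iid) perturbations. This is the scheduled traffic model. A customer who is missing from one time window must appear in another, so the counts in disjoint windows are negatively correlated. This paper studies how far the choice of perturbation law can push these correlations toward either of their two extremes.

The model goes back to Winsten (1959), and its variance was studied by Gács and Szász (1975). Araman et al. (2022) analyze the associated queue for Pareto-like perturbations with finite mean. For Pareto-like perturbations with infinite mean, Araman and Glynn (2012) prove a functional central limit theorem (FCLT) whose limit is fractional Brownian motion (fBM) with $H\in(0,1/2)$. Araman and Glynn (2023) reach both end points: super-heavy tails give Brownian motion, and Cauchy-like tails give a process with $H=0$. More recently, Mastrilli (2025) has obtained Gaussian and non-Gaussian limits for smooth linear statistics of the same point process. We know of no earlier result on the rate of convergence at either end point.

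We show that the error at both end points is at best of logarithmic size, however the perturbation law is chosen, and we construct laws that match the lower bounds. At $H=1/2$, the error accumulated over all time scales is determined, up to absolute constants, by the dispersion of the counts (Theorem 1). For slowly varying tails it has an exact first-order term (Theorem 2). No second-order condition on the tail is needed. This yields an explicit formula for the error in the mean workload of the critically loaded queue. Theorem 3 characterizes the attainable slowly varying rates. Theorem 4 gives the optimal rate and constant at $H=0$ for two adjacent windows.

Two other lines of work are close to ours. Börgers and Greengard (2017) show, by comparing two scales, that a slowly varying normalization forces slow convergence for iid sums. González Cázares et al. (2024) prove related Wasserstein bounds for Lévy processes. Our lower bounds also use a two-scale comparison. In those papers the increments are exactly independent, whereas here it is their dependence that must be measured, from both sides. Secondly, expansions of particular functionals of fBM about $H=1/2$ were derived by Delorme and Wiese (2015), and rigorously by Bisewski et al. (2021). We need an expansion that is uniform over Lipschitz functionals and allows general perturbations of the spectrum. We take one explicit constant from the latter paper.

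## 2. Description of Main Results

Let $(\xi_j:j\in\mathbb Z)$ be iid real-valued random variables, and put
$$N(t)=\sum_j I(0<j+\xi_j\le t),\qquad S(t)=N(t)-t,\qquad \bar F(t)=\mathbb P(|\xi_0|>t).$$
**We assume throughout that $\mathbb E|\xi_0|=\infty$.** Otherwise $S(n)$ is stochastically bounded and there is no Gaussian limit.

At integer times, $N$ has stationary increments and depends only on the variables $\eta_j=\lceil\xi_j\rceil$. Set $R=|\eta_0-\eta_1|$ and $V(t)=\mathbb E(R\wedge t)$. The probabilities $\mathbb P(0<j+\eta_j\le n)$ sum to $n$, and their squares sum to $\mathbb E(n-R)^+$. This gives the familiar identities
$$\mathbb EN(n)=n,\qquad \operatorname{Var}N(n)=V(n).$$
The function $V$ is concave and is linear between integers. Also, $V(t)\uparrow\infty$ and $V(t)/t\downarrow0$. The ratio $V(n)/n$ is the *dispersion* of $N(n)$, and we write
$$\Lambda(t)=\log\frac{t}{V(t)},$$
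so that $\Lambda(t)\uparrow\infty$.

Let $B_H$ be fBM with $\operatorname{Var}B_H(t)=t^{2H}$, let $B=B_{1/2}$, and put
$$X_n(t)=\frac{S(nt)}{\sqrt{V(n)}},\qquad 0\le t\le1.$$
Araman and Glynn (2023) call a positive $\xi_0$ *super-heavy tailed* if $\bar F(a(t))/\bar F(t)\to1$ and $a(t)/(t\bar F(a(t)))\to0$ for some function $a(t)\le t$. Such a tail is slowly varying. This implies $V(n)\sim2n\bar F(n)$, so their FCLT gives $X_n\Rightarrow B$.

Let $\|\cdot\|$ be the uniform norm on $D[0,1]$, and let $\mathrm{Lip}$ be the class of measurable functionals with $|\Phi(x)-\Phi(y)|\le\|x-y\|$. For processes with integrable norm, we use the Wasserstein distance
$$d(X,Y)=\sup_{\Phi\in\mathrm{Lip}}|\mathbb E\Phi(X)-\mathbb E\Phi(Y)|.$$
Every coupling satisfies $\mathbb E\|X-Y\|\ge d(X,Y)$. Define
$$\Delta_n=d(X_n,B),\qquad \Delta_n^*=\inf_Y d(X_n,Y),$$
where the infimum is over all such processes $Y$ with independent, not necessarily stationary, increments. Clearly $\Delta_n^*\le\Delta_n$.

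**Theorem 1.** *There are absolute constants $0<c<C<\infty$ such that, for every perturbation law with infinite mean,*
$$c\le\liminf_{M\to\infty}\frac1{\Lambda(M)}\sum_{n\le M}\frac{\Delta_n^*\wedge1}{n}\le\limsup_{M\to\infty}\frac1{\Lambda(M)}\sum_{n\le M}\frac{\Delta_n\wedge1}{n}\le C.$$
*In particular, $\sum_n\Delta_n^*/n=\infty$.*

Thus no law achieves an error $O((\log n)^{-1-\epsilon})$ with $\epsilon>0$, even if $B$ is replaced by a centered Poisson process or is given a deterministic time change. The theorem also rules out any gain from renormalizing, and it identifies the laws for which the Brownian limit holds on most scales.

**Corollary 1.** *(i) For any $a_n>0$ and deterministic $b_n\in D[0,1]$,*
$$\sum_n\frac1n\, d\Big(\frac{N(n\,\cdot)-b_n}{a_n},B\Big)=\infty.$$
*(ii) $\Delta_n\to0$ along a set of integers of logarithmic density one if and only if $\bar F(t)=t^{-o(1)}$.*

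For slowly varying tails, we can identify the accumulated error. To first order, it depends on the perturbation law only through $\bar F(M)$.

**Theorem 2.** *The limit*
$$\mathcal D\Phi=\lim_{H\uparrow1/2}\frac{\mathbb E\Phi(B_H)-\mathbb E\Phi(B)}{1-2H}$$
*exists uniformly in $\Phi\in\mathrm{Lip}$, and $\kappa=\sup_{\Phi\in\mathrm{Lip}}|\mathcal D\Phi|$ lies in $[\sqrt{2/\pi},\infty)$. If $\bar F$ is slowly varying, then $\Delta_n\to0$ and*
$$\sum_{n\le M}\frac{\mathbb E\Phi(X_n)-\mathbb E\Phi(B)}{n}=(\mathcal D\Phi+o(1))\log\frac1{\bar F(M)}\tag{2.1}$$
*as $M\to\infty$, uniformly in $\Phi\in\mathrm{Lip}$. Consequently,*
$$\liminf_{M\to\infty}\frac{1}{\log(1/\bar F(M))}\sum_{n\le M}\frac{\Delta_n}{n}\ge\kappa.\tag{2.2}$$

As an application, consider the $S/D/1$ queue with unit service times that starts empty. Its workload is $W(t)=\sup_{0\le s\le t}(S(t)-S(s))$. The Brownian approximation to $\mathbb EW(n)$ is $\sqrt{2V(n)/\pi}$.

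**Corollary 2.** *If $\bar F$ is slowly varying, then*
$$\sum_{n\le M}\frac1n\left(\frac{\mathbb EW(n)}{\sqrt{2V(n)/\pi}}-1\right)\sim\log\frac1{\bar F(M)}.$$

Averaging over scales cannot be dropped from the lower bounds: Section 3.4 gives a slowly varying tail for which $\Delta_n$ is polynomially small along a subsequence. For regular laws, however, the expansion holds at each scale.

**Theorem 3.** *(i) Suppose that $\xi_0>0$ and that $p_n=\mathbb P(\eta_0=n)$ is regularly varying with index $-1$. Put $\lambda_n=np_n/\bar F(n)$. Then, uniformly in $\Phi\in\mathrm{Lip}$,*
$$\mathbb E\Phi(X_n)=\mathbb E\Phi(B)+(\mathcal D\Phi+o(1))\lambda_n.$$
*Hence $\Delta_n\sim\kappa\lambda_n$, and equality holds in (2.2).*

*(ii) Let $\varepsilon_n\to0$ be positive and slowly varying. There is a perturbation law with $\Delta_n\sim\varepsilon_n$ if and only if $\sum_n\varepsilon_n/n=\infty$. If also $\varepsilon_n=O(1/\log n)$, the law can be chosen super-heavy tailed.*

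For example, if $\xi_0>0$ and $\bar F(t)=(\log t)^{-\alpha}$ for large $t$, then $\Delta_n\sim\kappa\alpha/\log n$. The rate $1/(\log n\,\log\log n)$ is attainable, and the rate $1/(\log n\,(\log\log n)^{2})$ is not.

We turn to $H=0$. Let $(Z(t):t>0)$ be centered Gaussian with variance $2$, and with covariance $1$ at distinct times. When $\xi_0>0$ and $\bar F(t)\sim c_0/t$ with $c_0>0$, Araman and Glynn (2023) show that the finite-dimensional distributions of $S(n\,\cdot)/\sqrt{c_0\log n}$ converge to those of $Z$. Let $\mathcal W_2$ be the quadratic Wasserstein distance for the Euclidean norm, and put
$$\Gamma_n=\inf_{a>0,\ b\in\mathbb R^2}\mathcal W_2\Big(a\big(N(n),N(2n)-N(n)\big)+b,\ \big(Z(1),Z(2)-Z(1)\big)\Big).$$
This is the error for two adjacent windows under the best normalization.

**Theorem 4.** *Let $\gamma=2\log2/\sqrt3$.*

*(i) For every perturbation law with infinite mean,*
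$$\liminf_{M\to\infty}\frac1{\log\log M}\sum_{n\le M}\frac{\Gamma_n}n\ge\gamma,\qquad\text{and hence}\qquad\limsup_{n\to\infty}\Gamma_n\log n\ge\gamma.$$

*(ii) If $\xi_0>0$ and $\bar F(t)\sim t^{-1}\log t\,(\log\log t)^4$, then $\Gamma_n\sim\gamma/\log n$. Moreover, at any fixed finite set of positive times, $\sqrt{2/V(n)}\,S(n\,\cdot)$ is within $O(1/\log n)$ of $Z$ in $\mathcal W_2$.*

*(iii) If $\xi_0>0$ and $\bar F(t)\sim c_0/t$ with $c_0>0$, then $\liminf_n\Gamma_n\sqrt{\log n}>0$.*

The limit $Z$ is therefore approached faster by a tail slightly heavier than the Cauchy tail that first produced it.

## 3. Proof of Main Results

The letters $c,C$ denote positive absolute constants, and $C_F$ may depend on the perturbation law. Terms $O(\cdot)$ and $o(\cdot)$ may depend on the law, but are always uniform in $\Phi\in\mathrm{Lip}$. We use Karamata's theorem and Potter's bounds freely; see Bingham et al. (1987, Section 1.5).

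### 3.1 Preliminaries

Write $\bar F_R(t)=\mathbb P(R>t)$, so that $V(t)=\int_0^t\bar F_R(s)\,ds$. We have
$$2\,\mathbb P(|\eta_0|>2t)\,\mathbb P(|\eta_0|\le t)\le\bar F_R(t)\le2\,\mathbb P(|\eta_0|>t/2).\tag{3.1}$$
For integer $k$, the variable $S(k)$ is a sum of independent centered indicators, so
$$\mathbb ES(k)^4\le V(k)+3V(k)^2.\tag{3.2}$$
If $K$ is locally absolutely continuous on $(0,\infty)$ and $0\le tK'(t)\le1$, then $(K(2t)-K(t))/t$ has derivative $O(t^{-2})$. Comparing the sum below with an integral therefore gives
$$\sum_{n\le M}\frac{K(2n)-K(n)}n=\int_M^{2M}K(t)\frac{dt}t+O(1)=K(M)\log2+O(1).\tag{3.3}$$
By concavity of $V$, this applies to $K(t)=\log V(t)$ and to $K(t)=\Lambda(t/2)$.

The first two lemmas are standard. We include them to record the dependence on the dimension.

**Lemma 1.** *Let $Y$ be a continuous process on $[0,1]$ with $Y(0)=0$ and $\|Y(t)-Y(s)\|_{L^4}\le K|t-s|^{3/8}$. Let $\Pi$ denote linear interpolation on a partition into $m$ intervals of length at most $2/m$. Then $\mathbb E\|Y\|\le CK$ and $\mathbb E\|Y-\Pi Y\|\le CKm^{-1/8}$.*

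*Proof.* By dyadic chaining, the oscillation of $Y$ on an interval of length $h$ has $L^4$ norm at most $2\sum_{k\ge0}2^{k/4}K(h2^{-k})^{3/8}\le CKh^{3/8}$. Taking the maximum over $m$ intervals costs a factor $m^{1/4}$. ∎

**Lemma 2.** *Let $0=k_0<\dots<k_m=n$ be integers. Let $U\in\mathbb R^m$ have coordinates $(S(k_i)-S(k_{i-1}))/\sqrt{V(n)}$, and let $U'$ be centered Gaussian with the same covariance. If $f$ is Lipschitz and $C^3$, with third derivatives in unit directions bounded by $L$, then*
$$|\mathbb Ef(U)-\mathbb Ef(U')|\le CLm\,V(n)^{-1/2}.$$

*Proof.* We have $U=\sum_ju_j$ in $L^2$, where the centered contributions $u_j$ of the customers are independent. They satisfy $|u_j|\le2V(n)^{-1/2}$ and $\sum_j\mathbb E|u_j|^2=\mathbb E|U|^2\le m$. Let $u_j'$ be independent centered Gaussian vectors with the same covariances. Then
$$\mathbb E|u_j|^3+\mathbb E|u_j'|^3\le CV(n)^{-1/2}\,\mathbb E|u_j|^2.$$
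Apply Lindeberg's replacement argument to finite partial sums, and pass to the limit. ∎

We next construct the Gaussian processes that we need on one probability space. Let $\mathcal Q$ be the space of measurable $q:(0,\infty)\to\mathbb R$ with
$$|q|_*=\sup_{\omega>0}\frac{|q(\omega)|}{(1\vee\omega)^{1/8}}<\infty.$$
With $B',B''$ independent Brownian motions, put
$$Y_q(t)=\frac1{\sqrt\pi}\int_0^\infty q(\omega)\Big(\frac{\sin\omega t}{\omega}\,dB'(\omega)+\frac{1-\cos\omega t}{\omega}\,dB''(\omega)\Big).$$
For $s,t\in[0,1]$,
$$\mathbb E(Y_q(t)-Y_q(s))^2=\frac2\pi\int_0^\infty q(\omega)^2\,\frac{1-\cos\omega(t-s)}{\omega^2}\,d\omega\le C|q|_*^2\,|t-s|^{3/4}.\tag{3.4}$$
Thus $Y_q$ has a continuous version, to which Lemma 1 applies with $K=C|q|_*$. The choice $q\equiv1$ gives standard Brownian motion, and we take $B=Y_1$.

For a measure $\mu$ on $(0,1]$, write $[\mu]=\int\ell^{1/16}\mu(d\ell)$. When $[\mu]<\infty$, put
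$$g_\mu(\omega)=\int(1-\ell-\cos\ell\omega)\,\mu(d\ell).$$
Since $0\le1-\cos x\le2x^{1/16}$ for $x\ge0$,
$$g_\mu\ge-[\mu],\qquad|g_\mu(\omega)|\le3[\mu]\,(1\vee\omega)^{1/16}.\tag{3.5}$$
When $[\mu]\le1$, we may therefore define $G_\mu=Y_{\sqrt{1+g_\mu}}$. We have
$$\frac2\pi\int_0^\infty\frac{(1-\cos\ell\omega)(1-\cos t\omega)}{\omega^{2}}\,d\omega=t\wedge\ell.$$
By (3.4), $G_\mu$ thus has stationary increments and variance function
$$v_\mu(t)=t+\int(t\wedge\ell-t\ell)\,\mu(d\ell).\tag{3.6}$$
This is the mixture representation of concave functions that underlies Pólya's criterion.

Scheduled traffic at scale $n$ corresponds to the measure
$$\mu_n(d\ell)=\frac n{V(n)}\,\mathbb P(R/n\in d\ell),\qquad0<\ell\le1.$$
Indeed, for $t\le1$ the difference $V(nt)/V(n)-\int(t\wedge\ell)\,\mu_n(d\ell)$ is a constant multiple of $t$. Evaluating at $t=1$ shows that $V(nt)/V(n)=v_{\mu_n}(t)$.

**Lemma 3.** *If $[\mu_n]\le1$, then $d(X_n,G_{\mu_n})\le C_F\,n^{-1/96}$.*

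*Proof.* Since $t\wedge\ell\le t^{15/16}\ell^{1/16}$, (3.6) gives $V(nt)/V(n)\le2t^{15/16}$ for $t\le1$. In particular, $V(n)^{-1/2}\le C_Fn^{-15/32}$.

Let $\tilde X_n$ be the linear interpolation of $X_n$ at the multiples of $1/n$. Because $N$ is nondecreasing, (3.2) yields
$$\mathbb E\|X_n-\tilde X_n\|\le V(n)^{-1/2}\,\mathbb E\max_{1\le k\le n}(N(k)-N(k-1))\le C_F\,n^{1/4-15/32}.$$
Also, (3.2) gives $\mathbb ES(k)^4\le C_FV(k)^2$ for $k\ge1$. Hence $\|\tilde X_n(t)-\tilde X_n(s)\|_{L^4}\le C_F|t-s|^{3/8}$, first at multiples of $1/n$ and then everywhere by interpolation. The process $G_{\mu_n}$ satisfies the same bound.

Take $m=\lceil n^{1/12}\rceil$ and $k_i=\lfloor in/m\rfloor$. By Lemma 1, replacing both processes by their interpolations at the points $k_i/n$ costs at most $C_Fn^{-1/96}$. The increments of the two interpolations are the vectors $U,U'$ of Lemma 2.

As a function of these increments, $\Phi$ is a $\sqrt m$-Lipschitz function $f$ on $\mathbb R^m$. Let $f_\delta$ be its convolution with the $\mathcal N(0,\delta^2I)$ density. Then $|f_\delta-f|\le\delta m$, and the third directional derivatives of $f_\delta$ are at most $C\sqrt m\,\delta^{-2}$. With $\delta=n^{-1/8}$, Lemma 2 gives
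$$|\mathbb Ef(U)-\mathbb Ef(U')|\le2\delta m+Cm^{3/2}\delta^{-2}V(n)^{-1/2}\le C_F\,n^{-1/24}.\qquad∎$$

The next lemma shows that the law of $B+Y_q$ is differentiable in $q$ at zero, although the functionals $\Phi$ need not be smooth.

**Lemma 4.** *For each $\Phi\in\mathrm{Lip}$ there is a linear functional $L_\Phi$ on $\mathcal Q$, with $|L_\Phi q|\le C|q|_*$, such that*
$$\sup_{\Phi\in\mathrm{Lip}}|\mathbb E\Phi(B+Y_q)-\mathbb E\Phi(B)-L_\Phi q|=o(|q|_*)\qquad\text{as }|q|_*\to0.$$

*Proof.* Put $J(q)=\mathbb E\Phi(B+Y_q)-\mathbb E\Phi(B)$. Lemma 1 gives $|J(q)|\le C|q|_*$.

Fix $m$, and let $\Pi$ interpolate at the points $i/m$. The constants $c_m,C_m$ below depend only on $m$. Let $\zeta,y\in\mathbb R^m$ be $\sqrt m$ times the vectors of increments of $B$ and $Y_q$ on this partition. Then $\zeta$ is standard normal. Write $y=A\zeta+\theta$, where $A=\mathbb E\,y\zeta^{\mathsf T}$. All these variables are jointly Gaussian, so $\zeta$ is independent of $(\theta,B-\Pi B)$. By (3.4), the operator norm $|A|$ and the $L^3$ norm of $|\theta|$ are at most $C_m|q|_*$. Assume $|q|_*\le c_m$, with $c_m\le1$ so small that $|A|\le1/2$.

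Condition on $(\theta,B-\Pi B)$. There is then a $1$-Lipschitz function $f$ on $\mathbb R^m$ such that
$$\Phi(B+s\Pi Y_q)=f((I+sA)\zeta+s\theta),\qquad0\le s\le1.$$
With $\varphi$ the standard normal density on $\mathbb R^m$, the argument of $f$ has density
$$p_s(z)=\frac{\varphi(w)}{\det(I+sA)},\qquad w=(I+sA)^{-1}(z-s\theta).$$
Differentiating in $s$ with $z$ fixed,
$$w'=-(I+sA)^{-1}(Aw+\theta),\qquad w''=-2(I+sA)^{-1}Aw'.$$
It follows that
$$\partial_sp_s(z)\big|_{s=0}=\big(z\cdot(Az+\theta)-\operatorname{tr}A\big)\varphi(z)$$
and
$$|\partial_s^2p_s(z)|\le C_m(|A|+|\theta|)^2(1+|w|)^4\,p_s(z).$$

The function $p_1-p_0-\partial_sp_s|_{s=0}$ integrates to zero. When we integrate it against $f$, we may therefore replace $f(z)$ by $f(z)-f(0)$, whose modulus is at most $2|w|+|\theta|$. Under $p_s$, the vector $w$ is standard normal. Taylor's formula in $s$, followed by removal of the conditioning, now gives
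$$|\mathbb E\Phi(B+\Pi Y_q)-\mathbb E\Phi(B)-L_\Phi^mq|\le C_m|q|_*^2,$$
where
$$L_\Phi^mq=\mathbb E\big[\Phi(B)\big(\zeta\cdot y-\mathbb E(\zeta\cdot y)\big)\big]$$
is linear in $q$. Combining this with Lemma 1,
$$|J(q)-L^m_\Phi q|\le Cm^{-1/8}|q|_*+C_m|q|_*^2\qquad\text{for }|q|_*\le c_m.\tag{3.7}$$

Apply (3.7) to $sq$, divide by $s$, and let $s\downarrow0$. For every $q\in\mathcal Q$ and $m'\ge m$, we obtain $|L_\Phi^mq|\le C|q|_*$ and $|L_\Phi^mq-L_\Phi^{m'}q|\le Cm^{-1/8}|q|_*$. So $L_\Phi^m$ converges to a linear functional $L_\Phi$, and (3.7) holds with $L_\Phi$ in place of $L_\Phi^m$ and a larger $C$. Since $m$ is arbitrary, the lemma follows. ∎

Now $G_\mu=B+Y_q$ with $q=\sqrt{1+g_\mu}-1$. Here $|q|\le|g_\mu|$ and $q-g_\mu/2=-q^2/2$. By (3.5), $|q|_*\le3[\mu]$ and $|q-g_\mu/2|_*\le5[\mu]^2$. Lemmas 1 and 4 therefore give
$$d(G_\mu,B)\le C[\mu]\qquad\text{for }[\mu]\le1,\tag{3.8}$$
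and
$$\mathbb E\Phi(G_\mu)-\mathbb E\Phi(B)=\tfrac12L_\Phi g_\mu+o([\mu])\qquad\text{as }[\mu]\to0.\tag{3.9}$$

### 3.2 Proof of Theorem 1 and Corollary 1

*Upper bound.* Lemma 3 and (3.8) show that, for all $n$,
$$\Delta_n\wedge1\le C([\mu_n]\wedge1)+C_F\,n^{-1/96}.\tag{3.10}$$
Put
$$A_n=\mathbb E[(R/n)^{1/16};R\le n],\qquad T_n=\mathbb E[(1\wedge (R/n))^{1/16}]=A_n+\bar F_R(n).$$
Since $V(n)\ge n\bar F_R(n)$, we have $[\mu_n]\le A_n/\bar F_R(n)$. Hence $[\mu_n]\wedge1\le2A_n/T_n$. On the other hand,
$$T_n-T_{n+1}\ge A_n\Big(1-\Big(\frac n{n+1}\Big)^{1/16}\Big)\ge\frac{A_n}{32n}.$$
It follows that
$$\frac{[\mu_n]\wedge1}n\le64\,\frac{T_n-T_{n+1}}{T_n}\le64\log\frac{T_n}{T_{n+1}}.$$
Because $V(n)/n\le T_n\le1$, the sum over $n\le M$ is at most $64\Lambda(M+1)\le64(\Lambda(M)+1)$. Together with (3.10), this proves the upper bound.

*Lower bound.* For $n\ge2$, put $s=\lfloor n/2\rfloor/n$ and
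$$\phi_1(x)=\sin(x(s)-x(0)),\qquad\phi_2(x)=\sin(x(1)-x(s)).$$
These functionals are bounded by $1$ and are $2$-Lipschitz. They are uncorrelated under any process with independent increments. Therefore
$$|\operatorname{Cov}(\phi_1(X_n),\phi_2(X_n))|\le8\Delta_n^*.$$

Let $U,U'\in\mathbb R^2$ be as in Lemma 2, with $k_1=\lfloor n/2\rfloor$. Put $\rho_n=2V(n/2)/V(n)-1\in[0,1]$. Since $V$ is linear between integers, $\operatorname{Var}U_1+\operatorname{Var}U_2=1+\rho_n$. As $\operatorname{Var}(U_1+U_2)=1$, we get $\operatorname{Var}(U_1-U_2)=1+2\rho_n$. Thus
$$\operatorname{Cov}(\sin U_1',\sin U_2')=\tfrac12\mathbb E\big[\cos(U_1'-U_2')-\cos(U_1'+U_2')\big]=-\tfrac12e^{-1/2}(1-e^{-\rho_n}).$$
Applying Lemma 2 to the two sines and to their product, we conclude that
$$\Delta_n^*\wedge1\ge c\rho_n-CV(n)^{-1/2}.$$

Now $\rho_n\ge\log(1+\rho_n)=\Lambda(n)-\Lambda(n/2)$. By (3.3),
$$\sum_{n=2}^M\frac{\rho_n}n\ge\Lambda(M)\log2-O(1).$$
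For the other term, the identity $dt/t=dV/V+d\Lambda$ gives
$$\sum_{n=2}^M\frac{V(n)^{-1/2}}n\le\int_1^MV^{-3/2}\,dV+\int_1^MV^{-1/2}\,d\Lambda=o(\Lambda(M)),$$
because both $V$ and $\Lambda$ increase to infinity. This proves Theorem 1. ∎

*Proof of Corollary 1.* (i) Call the $n$th distance $\delta$. Independent increments are preserved by scaling and by deterministic shifts, so $\Delta_n^*\le\delta a_n/\sqrt{V(n)}$. Testing with $\Phi(x)=|x(1)-(n-b_n(1))/a_n|$ gives $\sqrt{V(n)}/a_n\ge\sqrt{2/\pi}-\delta$. So either $\delta>1/4$ or $\Delta_n^*\le2\delta$. In both cases $\delta\ge(\Delta_n^*\wedge1)/4$, and Theorem 1 applies.

(ii) A bounded nonnegative sequence tends to zero along a set of logarithmic density one exactly when its logarithmic averages tend to zero. By Theorem 1, this happens for $\Delta_n\wedge1$ exactly when $V(t)=t^{1-o(1)}$. Since $V(t)\ge t\bar F_R(t)$ and $V(t^2)\le t+t^2\bar F_R(t)$, this is equivalent to $\bar F_R(t)=t^{-o(1)}$. Now use (3.1). ∎

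### 3.3 Proof of Theorem 2 and Corollary 2

Let $\nu(d\ell)=d\ell/\ell$ on $(0,1]$. Suppose that measures $\nu_k$ on $(0,1]$ satisfy
$$\int\ell^b\,\nu_k(d\ell)\to\frac1b\qquad\text{for every }b\ge1/16.\tag{3.11}$$
Then $[\nu_k]$ is eventually bounded. Expanding the cosine in a power series shows that $g_{\nu_k}\to g_\nu$ uniformly on bounded sets. The bound (3.5) controls large $\omega$, so $|g_{\nu_k}-g_\nu|_*\to0$. Thus (3.11) implies
$$L_\Phi g_{\nu_k}\to L_\Phi g_\nu\qquad\text{uniformly in }\Phi\in\mathrm{Lip}.\tag{3.12}$$

We first apply this to fBM. Put $\epsilon=1-2H$ and $\mu^H(d\ell)=\epsilon(1-\epsilon)\ell^{-1-\epsilon}d\ell$. Integration in (3.6) gives $v_{\mu^H}(t)=t^{2H}$ on $[0,1]$, so $G_{\mu^H}$ has the law of $B_H$ for small $\epsilon>0$. The measures $\mu^H/\epsilon$ satisfy (3.11) as $\epsilon\downarrow0$. By (3.9) and (3.12), the limit defining $\mathcal D\Phi$ exists uniformly, and
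$$\mathcal D\Phi=\tfrac12L_\Phi g_\nu.$$
In particular, $\kappa<\infty$.

Corollary 1(i) of Bisewski et al. (2021), with time horizon $1$, states that
$$\frac{\partial}{\partial H}\,\mathbb E\sup_{0\le t\le1}B_H(t)\Big|_{H=1/2}=-2\sqrt{2/\pi}.$$
By symmetry of $B_H$, the functional $\Phi_0(x)=\sup_t(-x(t))$ satisfies
$$\mathcal D\Phi_0=\sqrt{2/\pi}=\mathbb E\Phi_0(B).\tag{3.13}$$
Hence $\kappa\ge\sqrt{2/\pi}$.

Now let $\bar F$ be slowly varying. By (3.1) and Karamata's theorem, $\bar F_R(t)\sim2\bar F(t)$ and $V(t)\sim t\bar F_R(t)$. For $b>0$,
$$\int\ell^b\,\mu_n(d\ell)=\frac{n^{1-b}}{V(n)}\,\mathbb E[R^b;R\le n],\tag{3.14}$$
and
$$\mathbb E[R^b;R\le n]=\int_0^nbx^{b-1}\big(\bar F_R(x)-\bar F_R(n)\big)\,dx=o(n^b\bar F_R(n)).\tag{3.15}$$
Thus $[\mu_n]\to0$, and (3.10) gives $\Delta_n\to0$. Lemma 3 and (3.9) give
$$\mathbb E\Phi(X_n)-\mathbb E\Phi(B)=\tfrac12L_\Phi g_{\mu_n}+o([\mu_n])+O(n^{-1/96}).\tag{3.16}$$

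The individual measures $\mu_n$ can be very irregular. We show that their weighted sums have the shape of $\nu$. Put
$$J_b(r)=\sum_{n\ge r}\frac{n^{-b}}{V(n)}\sim\frac{r^{-b}}{b\,\bar F_R(r)}.$$
Using (3.14) and interchanging sums,
$$\sum_{n\le M}\frac1n\int\ell^b\,\mu_n(d\ell)=\sum_{r=1}^M\mathbb P(R=r)\,r^bJ_b(r)-J_b(M+1)\,\mathbb E[R^b;R\le M].$$
The last term is $o(1)$ by (3.15). Since $\bar F_R(r-1)/\bar F_R(r)\to1$,
$$\mathbb P(R=r)\,r^bJ_b(r)=\frac{1+o(1)}b\Big(\frac{\bar F_R(r-1)}{\bar F_R(r)}-1\Big)=\frac{1+o(1)}b\log\frac{\bar F_R(r-1)}{\bar F_R(r)}.$$
The logarithms are nonnegative and telescope. The whole sum is therefore asymptotic to $b^{-1}\log(1/\bar F(M))$. In other words, the measures
$$\nu_M=\frac1{\log(1/\bar F(M))}\sum_{n\le M}\frac{\mu_n}n$$
satisfy (3.11).

Divide (3.16) by $n$ and sum over $n\le M$. The case $b=1/16$ shows that the error terms contribute $o(\log(1/\bar F(M)))$. By linearity, the main terms contribute $\frac12\log(1/\bar F(M))\,L_\Phi g_{\nu_M}$. Now (3.12) yields (2.1), and taking the supremum over $\Phi$ yields (2.2).

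Finally, $\mathbb ES(n)=0$, so $\mathbb EW(n)=\sqrt{V(n)}\,\mathbb E\Phi_0(X_n)$. Corollary 2 follows from (2.1) and (3.13). ∎

### 3.4 Proof of Theorem 3

(i) Here $\bar F(n)=\sum_{r>n}p_r$. By the boundary case of Karamata's theorem, $\bar F$ is slowly varying and $\lambda_n\to0$. The sequence $\lambda_n$ is also slowly varying, so $n^{-1/96}=o(\lambda_n)$.

For fixed $k$ we have $p_{k+r}/p_r\to1$. By Potter's bounds, these ratios are bounded uniformly in $k\ge1$ for large $r$. Dominated convergence gives
$$\mathbb P(R=r)=2\sum_{k\ge1}p_kp_{k+r}\sim2p_r.$$
Hence $\mathbb E[R^b;R\le n]\sim2n^{b+1}p_n/b$. By (3.14), the measures $\mu_n/\lambda_n$ satisfy (3.11). The expansion now follows from (3.16) and (3.12), and its uniformity gives $\Delta_n\sim\kappa\lambda_n$.

Since $\lambda_n/n=\bar F(n-1)/\bar F(n)-1$, we have $\sum_{n\le M}\lambda_n/n\sim\log(1/\bar F(M))$. So equality holds in (2.2).

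(ii) Necessity follows from Theorem 1. For sufficiency, let $\xi_0$ take positive integer values, with
$$\bar F(n)=\prod_{r=1}^n\Big(1+\frac{\varepsilon_r}{\kappa r}\Big)^{-1}.$$
This defines a proper distribution because $\sum\varepsilon_r/r=\infty$. Its tail is slowly varying because $\varepsilon_r\to0$. The probabilities $p_n=\varepsilon_n\bar F(n)/(\kappa n)$ are regularly varying with index $-1$, and $\lambda_n=\varepsilon_n/\kappa$. Part (i) gives $\Delta_n\sim\varepsilon_n$.

If $\varepsilon_n=O(1/\log n)$, take $a(t)=t\bar F(t)^2$. Then $\log(t/a(t))=O(\log\log t)$, and so
$$\log\frac{\bar F(a(t))}{\bar F(t)}=O\Big(\frac{\log\log t}{\log t}\Big)\to0.$$
Also $a(t)/(t\bar F(a(t)))\le\bar F(t)\to0$. Thus $\xi_0$ is super-heavy tailed. ∎

*Remark.* Let $\xi_0$ take the values $r_k=2^{3^k}$, $k\ge1$, with $\mathbb P(\xi_0\ge r_k)=1/k$. This tail is slowly varying. For $n=r_k^2$, the event $R\le n$ forces $R\le r_k$, so $[\mu_n]\le n^{-1/32+o(1)}$. By (3.10), $\Delta_n=O(n^{-1/96})$ along this subsequence.

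### 3.5 Proof of Theorem 4

Put $\delta_n=V(2n)/V(n)-1\in[0,1]$, and use the orthonormal coordinates $(x_1\pm x_2)/\sqrt2$ on $\mathbb R^2$. In these coordinates, both vectors in the definition of $\Gamma_n$ have uncorrelated components. Their standard deviations are
$$u\big(\sqrt{1+\delta_n},\sqrt{3-\delta_n}\big)\quad\text{and}\quad(1,\sqrt3),\qquad\text{where }u=a\sqrt{V(n)/2}.\tag{3.17}$$
The $L^2$ distance between two random variables is at least the difference of their standard deviations. So the $\mathcal W_2$ distance is at least the Euclidean distance between the two points in (3.17). We draw two consequences.

First, minimizing over $u$ gives $\Gamma_n\ge\beta(\delta_n)$, where
$$\beta(\delta)=\tfrac12\big(\sqrt{3(1+\delta)}-\sqrt{3-\delta}\big).$$
We have $\beta(0)=0$ and $\beta'(\delta)\ge1/(\sqrt3(1+\delta))$ on $[0,1]$. Therefore
$$\Gamma_n\ge\frac1{\sqrt3}\log\frac{V(2n)}{V(n)}.\tag{3.18}$$

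Second, the points in (3.17) have norms $2u$ and $2$. If $u\le1/2$, their distance is at least $1$. If $u>1/2$, then $a>(2V(n))^{-1/2}$, and $aN(n)+b_1$ lies in a translate of $a\mathbb Z$. The normal variable $Z(1)$ is within $x$ of such a translate with probability at most $2x(1+1/a)$. Its $L^2$ distance from the translate is thus at least $c(a\wedge1)$. Combining the two cases,
$$\Gamma_n\ge c\,(V(n)^{-1/2}\wedge1).\tag{3.19}$$

(i) By (3.18), (3.3), (3.19) and the monotonicity of $V$, for large $M$,
$$\sum_{n\le M}\frac{\Gamma_n}n\ge\max\Big\{\frac{\log2}{\sqrt3}\log V(M)-O(1),\ \frac{c\log M}{\sqrt{V(M)}}\Big\}.$$
If $V(M)\ge(\log M)^2/(\log\log M)^4$, the first term is at least $(\gamma-o(1))\log\log M$. Otherwise, the second term is at least $c(\log\log M)^2$. This proves (i).

(iii) If $\xi_0>0$ and $\bar F$ is regularly varying, bounded convergence gives
$$\bar F_R(t)=2\,\mathbb E\bar F(\lfloor t\rfloor+\eta_1)\sim2\bar F(t).\tag{3.20}$$
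In the Cauchy case, $V(n)\sim2c_0\log n$, and (3.19) proves (iii).

(ii) By (3.20), $V(n)\sim(\log n)^2(\log\log n)^4$. Moreover, uniformly for $t$ in compact subsets of $(0,\infty)$,
$$\frac{V(nt)}{V(n)}=1+\frac{2\log t+o(1)}{\log n}.\tag{3.21}$$

We use Theorem 1.1 of Zaitsev (1987), in the form given by the Strassen–Dudley theorem. Let $U$ be a finite sum of independent centered vectors in $\mathbb R^m$, each of norm at most $\tau$. For each $x>0$, the vector $U$ can be coupled with a centered Gaussian vector $U'$ of the same covariance so that
$$\mathbb P(|U-U'|>x)\le C_m\exp\big(-x/(C_m\tau)\big),$$
where $C_m$ depends only on $m$. Take $x=4C_m\tau\log(1/\tau)$. If $\mathbb E|U|^4$ stays bounded as $\tau\to0$, the Cauchy–Schwarz inequality gives $\mathcal W_2(U,U')=O(\tau\log(1/\tau))$.

Fix $0<t_1<\dots<t_m$, and let $U$ have coordinates $\sqrt{2/V(n)}\,S(\lfloor nt_i\rfloor)$. Each customer contributes a vector of norm $O(V(n)^{-1/2})$. By (3.2) and (3.21), the fourth moments of $U$ and of its partial sums are bounded. Applying the coupling to the partial sums and passing to the limit in $L^2$, we obtain
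$$\mathcal W_2(U,U')=O\Big(\frac{\log V(n)}{\sqrt{V(n)}}\Big)=o\Big(\frac1{\log n}\Big).\tag{3.22}$$

By (3.21), the covariance matrix of $U'$ is within $O(1/\log n)$ of that of $(Z(t_i))_{i\le m}$. The latter matrix is positive definite, so the two matrix square roots also differ by $O(1/\log n)$. Replacing $\lfloor nt_i\rfloor$ by $nt_i$ changes $U$ by $O(V(n)^{-1/2})$ in $L^2$. This proves the assertion about general finite sets of times.

Finally, take $(t_1,t_2)=(1,2)$ and $u=1$ in (3.17). Then (3.22) and (3.21) give
$$\Gamma_n\le\Big|\big(\sqrt{1+\delta_n},\sqrt{3-\delta_n}\big)-(1,\sqrt3)\Big|+o\Big(\frac1{\log n}\Big)=\frac{\delta_n}{\sqrt3}+o\Big(\frac1{\log n}\Big)=\frac{\gamma+o(1)}{\log n}.$$
The matching lower bound follows from (3.18) and (3.21). ∎
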